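\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\pos}[1]{[#1]_+}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\tp}{top}

\title{Convex-Hull Formulations of Optimal Size for $\Gamma$-Robust Multiple-Choice Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual linear formulation of a budgeted robust constraint is small but weak. The strongest formulation that uses only the constraint's protection term is its convex hull, for which known descriptions have quadratic size in the worst case. We describe this hull exactly by a linear system of size $O(K\log(\Gamma+1))$, where $K$ is the number of options, arranged in exactly-one groups, and $\Gamma$ is the uncertainty budget. The result is new already for binary variables. For them the size is optimal up to a constant factor whenever the deviations are distinct and positive and at most half of them can occur together. The construction extends to any prescribed set of protection thresholds, so the exact minimax group-envelope bound is the value of one near-linear program, to which side constraints and further robust rows can be added. We also prove that three natural strengthenings require quadratic size: keeping the Bertsimas--Sim dual variables, placing the knapsack row inside the threshold disjunction, and describing the hull of the robust shortest-path or assignment problem. These lower bounds are unconditional and match the classical constructions.
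\end{abstract}

\noindent\textbf{Area of review:} Optimization.\\
\textbf{Subject classifications:} Programming, integer: robust optimization, convex hulls; Programming, linear: extended formulations; Analysis of algorithms: lower bounds.

\section{Introduction}\label{sec:introduction}

Under budgeted uncertainty, a decision must be protected against the $\Gamma$ largest deviations that it selects. \citet{BertsimasSim2003,BertsimasSim2004} model this protection with linearly many variables and constraints, but the continuous relaxation of their model can underestimate it by an unbounded factor. \citet{Atamturk2006} removes the weakness by convexifying over all protection thresholds, at the price of quadratic size. Later methods avoid that price through cutting planes \citep{JoungPark2021}, branching on the threshold \citep{BusingGersingKoster2023}, or Lagrangian evaluation \citep{Shao2026}. The question behind these methods is whether a strong formulation has to be large at all.

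The last of these works suggests that it does not. For the robust multiple-choice knapsack problem (MCKP), \citet{Shao2026} evaluates a Lagrangian function at every threshold in near-linear time and proves that the resulting minimax bound dominates the group-clique relaxation. That bound comes from a special-purpose oracle for a single robust row. It cannot be passed to a mixed-integer solver along with the rest of a model, and the treatment of several robust rows is left open there.

This paper determines how large the corresponding linear programs must be. The convex envelope of the protection term is a weighted sum of $K$ terms, each of which adds the $\Gamma$ largest entries of a different vector. A relaxed sorting network represents all such sums for one vector \citep{Goemans2015}, whereas here one sum is needed for many vectors. We close the gap by letting the linear program overestimate the inputs of the network. Entries below the protection threshold can be raised to one at no cost, and after this change the different vectors can be read from shared networks at different ranks.

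There are four results. First, the convex hull of the protection term over exactly-one groups has a formulation of size $O(K\log(\Gamma+1))$ (Theorem~\ref{thm:main}). Second, the same size suffices for every subset of thresholds (Theorem~\ref{thm:restricted}), which turns each interval bound of \citet{Shao2026} into an explicit linear program. Third, the size is optimal: for $n$ binary items with distinct positive deviations, every formulation has at least $(n-\Gamma)\log_2(\Gamma+1)$ inequalities (Theorem~\ref{thm:optimal}). Fourth, quadratic size is necessary for the hull that retains the dual variables, for the complete threshold-disjunctive relaxation, and for robust paths and assignments (Theorems~\ref{thm:lifted}--\ref{thm:paths}). In particular, the formulation of \citet{Atamturk2006} has optimal order for the polyhedron it describes. The saving comes from describing only the projection of that polyhedron that the robust model uses.

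\section{Robust hulls and prior-art boundary}\label{sec:problem}

\subsection{The protection term and its hulls}

There are $K$ options, partitioned into $n$ nonempty groups. Number the options so that their deviations satisfy
\[
d_1\ge\cdots\ge d_K\ge d_{K+1}:=0,
\]
and put $\delta_k:=d_k-d_{k+1}$ and $\B:=\{d_1,\ldots,d_{K+1}\}$. Let $X\subseteq\{0,1\}^K$ be the set of \emph{selections}, which contain exactly one option from every group. Its convex hull $\bar X$ is a product of simplices. A binary item is a group consisting of the item and a dummy option of deviation zero. We list dummies last and omit their coordinates.

For a nonnegative vector $w$, let $\tp_r(w)$ be the largest sum of at most $r$ entries. Fix an integer budget $1\le\Gamma\le n$. The protection of a binary vector $x$ is
\begin{equation}\label{eq:protection}
f(x):=\tp_\Gamma(d_1x_1,\ldots,d_Kx_K)=\min_{\theta\in\B}h_\theta(x),
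\qquad
h_\theta(x):=\Gamma\theta+\sum_e\pos{d_e-\theta}x_e,
\end{equation}
where the second equality is the threshold representation of \citet{BertsimasSim2003}. The robust MCKP maximizes $v^\top x$ over $x\in X$ subject to $f(x)\le a^\top x$. More generally, a robust row or objective enters a model through a variable $t\ge f(x)$. For a nonempty set $T\subseteq\B$, define the \emph{protection hull}
\[
E_T:=\conv\Bigl\{(x,t):x\in X,\ t\ge\min_{\theta\in T}h_\theta(x)\Bigr\},
\qquad E:=E_\B .
\]
Every convex relaxation of the condition $x\in X$, $t\ge f(x)$ contains $E$.

Call $\theta$ feasible if some $x\in\bar X$ has $h_\theta(x)\le a^\top x$. The minimax group-envelope bound of \citet{Shao2026} is
\begin{equation}\label{eq:U}
U_T:=\inf_{\lambda\ge0}\ \max_{\theta\in T}\ \max_{x\in\bar X}\bigl\{v^\top x+\lambda(a^\top x-h_\theta(x))\bigr\},
\end{equation}
with $T$ the set of feasible thresholds in an interval. Three further polyhedra carry more information than $E$:
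\begin{align*}
H&:=\conv\{(x,p,z)\in\{0,1\}^n\times\R^n_+\times\R_+:\ p_i+z\ge d_ix_i\ \text{for all }i\},\\
P^\vee&:=\conv\bigcup_{\theta\in\B}\{x\in\bar X:\ h_\theta(x)\le a^\top x\},\\
R(Y)&:=\conv\{(x,t):x\in Y,\ t\ge f(x)\}\qquad(Y\subseteq\{0,1\}^K).
\end{align*}
The \emph{lifted hull} $H$ is defined for binary items and yields $E$ through $t\ge\Gamma z+\sum_ip_i$. Maximizing $v^\top x$ over $P^\vee$ gives the complete threshold-disjunctive certificate studied by \citet{Shao2026}. The \emph{robust hull} $R(Y)$ includes the constraints of a nominal problem with feasible set $Y$.

A \emph{formulation} of a polyhedron $P$ is a linear system whose solution set projects onto $P$. Its \emph{size} is its total number of variables, constraints, and nonzero coefficients. The extension complexity $\xc(P)$ is the least number of inequalities in a formulation. Our upper bounds concern size and our lower bounds concern $\xc$, so both hold in either measure. Passing to a face or a projection does not increase $\xc$.

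\subsection{Prior-art boundary}

Table~\ref{tab:prior-art} compares the results with the earlier constructions. The closest work is that of \citet{Atamturk2006}, who describes $H$ by exponentially many inequalities and by a quadratic extended formulation, and who obtains an exact robust linear program from an exact nominal one. The quadratic upper bounds in the table also follow by taking one copy of the variables per threshold \citep{Balas1998}. For binary items, a dynamic program that counts selected items gives a formulation of $E$ of size $O(n\Gamma)$, which is again quadratic for proportional budgets. \citet{JoungPark2021} use the submodularity of $f$ to derive cutting planes, and \citet{JoungOhLee2023} compare the resulting relaxations. We know of no earlier formulation of $E$ whose size is near-linear for all budgets.

\begin{table}[t]
\centering
\caption{Worst-case sizes of exact linear formulations. The first three rows refer to $K$ options or $n$ binary items, and the last to a graph with $m$ arcs or edges.}
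\label{tab:prior-art}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Polyhedron & Threshold disjunction & Optimal size & Theorem\\
\midrule
Protection hulls $E$, $E_T$ & $O(K^2)$ & $\Theta(K\log(\Gamma+1))$ & \ref{thm:main}, \ref{thm:restricted}, \ref{thm:optimal}\\
Lifted hull $H$ & $O(n^2)$ & $\Theta(n^2)$ & \ref{thm:lifted}\\
Disjunctive relaxation $P^\vee$ & $O(K^2)$ & $\Theta(K^2)$ & \ref{thm:disjunctive}\\
Robust path and assignment hulls & $O(m^2)$ & $\Theta(m^2)$ & \ref{thm:paths}\\
\bottomrule
\end{tabular}
\end{table}

Several tools are borrowed. The level-set rounding in Section~\ref{sec:envelope} is the argument behind the extension of \citet{Lovasz1983} and its version for products of chains \citep{Bach2019}. Relaxed sorting networks and the face-counting lower bound are due to \citet{Goemans2015}; see also \citet{KaibelPashkovich2011}. Section~\ref{sec:quadratic} uses the rectangle bound of \citet{Yannakakis1991}. Its first two applications are fooling sets of size quadratic in the dimension; matrices with fooling sets quadratic in their rank were constructed by \citet{Friesen2015}. The graph in Theorem~\ref{thm:paths} is adapted from a conditional lower bound for dynamic shortest paths \citep{Saha2024}, and the inequalities used on it are the unique-disjointness inequalities of \citet{Fiorini2015}.

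\section{The convex envelope over a threshold set}\label{sec:envelope}

For $x\in\bar X$, define the cumulative values
\begin{equation}\label{eq:y}
y_e:=\sum\{x_{e'}:\ e'\le e,\ e'\text{ in the group of }e\}\in[0,1].
\end{equation}
Let $e^+$ be the next option in the group of $e$, with $e^+:=K+1$ if there is none. Option $e$ is \emph{current} at position $k$ if $e\le k<e^+$, and $J_k$ denotes the set of such options. Each group has at most one current option, and $\sum_{e\in J_k}y_e=\sum_{e\le k}x_e$. Hence, for $\kappa\in\{1,\ldots,K+1\}$,
\begin{equation}\label{eq:layers}
h_{d_\kappa}(x)=\sum_{k<\kappa}\delta_k\sum_{e\in J_k}y_e+\sum_{k\ge\kappa}\delta_k\Gamma .
\end{equation}

Write $T=\{d_{\kappa_0}>\cdots>d_{\kappa_m}\}$, choosing one position for each threshold. For $c=1,\ldots,m$, the \emph{cell} $C_c:=\{\kappa_{c-1},\ldots,\kappa_c-1\}$ has length $A_c:=\sum_{k\in C_c}\delta_k>0$. Set
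\[
g_c(z):=\sum_{k\in C_c}\delta_k\Bigl(\Gamma z+\sum_{e\in J_k}\pos{y_e-z}\Bigr),
\qquad
L_T(x):=\Gamma d_{\kappa_m}+\sum_e\pos{d_e-d_{\kappa_0}}x_e .
\]
The function $g_c$ depends on $x$ through $y$. Grouping the terms of \eqref{eq:layers} by cells gives
\begin{equation}\label{eq:cells}
h_{d_{\kappa_b}}(x)=L_T(x)+\sum_{c\le b}g_c(0)+\sum_{c>b}g_c(1)
\qquad(b=0,\ldots,m).
\end{equation}

\begin{proposition}[Envelope formula]\label{prop:envelope}
Let $\varphi_T(x):=L_T(x)+\sum_{c=1}^m\min_{z\ge0}g_c(z)$. Then
$E_T=\{(x,t):x\in\bar X,\ t\ge\varphi_T(x)\}$. For the full threshold set,
\begin{equation}\label{eq:phi}
\varphi_\B(x)=\sum_{k=1}^K\delta_k\,\tp_\Gamma(y_e:e\in J_k).
\end{equation}
\end{proposition}

\begin{proof}
Each $g_c$ is jointly convex in $(x,z)$, so $\varphi_T$ is convex. By \eqref{eq:cells}, $\varphi_T\le h_\theta$ for every $\theta\in T$. Thus the epigraph of $\varphi_T$ contains $E_T$.

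Conversely, fix $x\in\bar X$. For $z\ge0$, let $N_k(z)$ count the options $e\in J_k$ with $y_e>z$. The right derivative of $g_c$ is $\sum_{k\in C_c}\delta_k(\Gamma-N_k(z))$. The smallest minimizer $z_c$ of $g_c$ on $[0,\infty)$ is therefore the least $z$ for which the $\delta$-weighted average of $N_k(z)$ over $C_c$ is at most $\Gamma$. Cumulative values do not decrease within a group, so $N_k(z)$ is nondecreasing in $k$. Also $N_k(1)=0$. It follows that $0\le z_1\le\cdots\le z_m\le1$.

Draw $\omega$ uniformly from $(0,1)$, and select in every group the first option with $y_e>\omega$. The resulting selection $x^\omega$ has mean $x$ and cumulative values $\one[y_e>\omega]$. The sequence $\one[z_c>\omega]$ is nondecreasing in $c$, so it equals $\one[c>b]$ for some $b$. Put $\theta^\omega:=d_{\kappa_b}\in T$. The mean of $\pos{\one[y_e>\omega]-\one[z_c>\omega]}$ is $\pos{y_e-z_c}$. Taking expectations in \eqref{eq:cells} therefore shows that $h_{\theta^\omega}(x^\omega)$ has mean $L_T(x)+\sum_cg_c(z_c)=\varphi_T(x)$. Hence $(x,\varphi_T(x))\in E_T$.

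If $T=\B$, then $L_T=0$, and the cells correspond one-to-one to the positions with $\delta_k>0$. Formula \eqref{eq:phi} follows from $\tp_\Gamma(w)=\min_{z\ge0}\{\Gamma z+\sum_e\pos{w_e-z}\}$.
\end{proof}

The envelope can be much stronger than the compact model. Take $\Gamma=1$ and $n$ binary items with deviations $2,4,\ldots,2^n$, and give each item the value $x_e=1/d_e$. The compact relaxation, which here coincides with the group-clique relaxation on the full interval, accepts $t=1$. Formula \eqref{eq:phi} requires $t\ge(n+1)/2$.

\section{A simultaneous formulation of all thresholds}\label{sec:formulation}

\subsection{Prefix sums from shared sorters}

A sorting network on $N$ wires is a fixed sequence of comparators that puts every input in nonincreasing order. Networks with $O(N\log N)$ comparators exist \citep{AKS1983}. A \emph{relaxed sorter} replaces each comparator, with inputs $\alpha,\beta$, larger output $\alpha'$, and smaller output $\beta'$, by
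\[
\alpha'+\beta'=\alpha+\beta,\qquad \alpha'\ge\alpha,\qquad \alpha'\ge\beta .
\]
The values computed by the network satisfy these constraints.

\begin{lemma}[Relaxed sorting, after Goemans]\label{lem:sorter}
In every solution of a relaxed sorter, the sum of the first $r$ outputs is at least the sum of any $r$ inputs.
\end{lemma}

\begin{proof}
Mark the $r$ inputs, and move the marks as the network would move ones among zeros. A comparator with two marked inputs preserves their sum. A comparator with one marked input sends the mark to $\alpha'$, which is at least that input. The marked sum thus never decreases, and the marks end on the first $r$ outputs.
\end{proof}

The next lemma bounds the largest entries of every prefix. Its bounds need not be tight for a given input. They are tight for the padded inputs used below.

\begin{lemma}[Prefix system]\label{lem:prefix}
For $1\le\Gamma\le K$, there is a linear system $\Pi$ of size $O(K\log(\Gamma+1))$ in $w\in\R^K_+$ and auxiliary variables, together with linear forms $u_{k,r}$ $(0\le k\le K,\ 0\le r\le\Gamma)$ of at most three terms each, such that:
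\begin{enumerate}
\item[(a)] every solution satisfies $u_{k,r}\ge\tp_r(w_1,\ldots,w_k)$;
\item[(b)] every $w\in\{0,1\}^K$ extends to a solution in which $u_{k,r}\le w_1+\cdots+w_k$ for all $k,r$, and $u_{k,r}\le r$ whenever $w_e=1$ for all $e>k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $1,\ldots,K$ into consecutive blocks of $\Gamma$ indices, the last possibly shorter. Let $k_j$ be the last index of block $j$, with $k_0=0$. Relaxed sorter $j$ receives the entries of $w$ in block $j$ and $\Gamma$ carried wires. The carried wires are the first $\Gamma$ outputs of sorter $j-1$, or zeros if $j=1$. Using running sums, introduce $W_k=w_1+\cdots+w_k$ and the sum $O_{j,r}$ of the first $r$ outputs of sorter $j$. There are $\lceil K/\Gamma\rceil$ sorters with at most $2\Gamma$ wires each, which gives the size bound. Define $u_{0,r}:=0$ and
\begin{equation}\label{eq:u}
u_{k,r}:=O_{j,\,r+k_j-k}-(W_{k_j}-W_k)\qquad(k_{j-1}<k\le k_j).
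\end{equation}
In particular, the first $r$ carried wires of sorter $j$ have sum $u_{k_{j-1},r}$.

We prove (a) by induction on $j$. Let $S\subseteq\{1,\ldots,k\}$ have at most $r$ elements, of which $r'$ lie in block $j$. Apply Lemma~\ref{lem:sorter} to these $r'$ entries, the $k_j-k$ entries of the block after position $k$, and the first $r-r'$ carried wires. This gives
\[
u_{k,r}\ge u_{k_{j-1},r-r'}+\sum_{e\in S,\ e>k_{j-1}}w_e\ge\sum_{e\in S}w_e .
\]

For (b), let every network sort its inputs. All wires then carry zeros or ones, and the carried wires of sorter $j$ contain at most $W_{k_{j-1}}$ ones. The first term of \eqref{eq:u} is therefore at most $W_{k_j}$, so $u_{k,r}\le W_k$. That term is also at most $r+k_j-k$. If all entries after position $k$ equal one, then $W_{k_j}-W_k=k_j-k$, so $u_{k,r}\le r$.
\end{proof}

\subsection{The full threshold set}

The sets $J_k$ in \eqref{eq:phi} are not prefixes, because an option leaves when the next option of its group arrives. To handle this, split each cumulative value between the prefix system and a slack variable:
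\begin{equation}\label{eq:core}
x\in\bar X,\qquad y\text{ as in \eqref{eq:y}},\qquad \Pi,\qquad s\ge0,\qquad w+s\ge y .
\end{equation}
Equations \eqref{eq:y} are written as running sums within groups, so \eqref{eq:core} has size $O(K\log(\Gamma+1))$.

\begin{theorem}[Near-linear convex-hull formulation]\label{thm:main}
System \eqref{eq:core} together with the single row
\begin{equation}\label{eq:row}
t\ge\sum_{e=1}^K(d_e-d_{e^+})s_e+\sum_{k=1}^K\delta_k\,u_{k,\Gamma}
\end{equation}
is a formulation of $E$ of size $O(K\log(\Gamma+1))$.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:row} equals $\sum_k\delta_k(u_{k,\Gamma}+\sum_{e\in J_k}s_e)$. In any solution, Lemma~\ref{lem:prefix}(a) and $J_k\subseteq\{1,\ldots,k\}$ give
\[
u_{k,\Gamma}+\sum_{e\in J_k}s_e\ge\tp_\Gamma(w_e:e\in J_k)+\sum_{e\in J_k}s_e\ge\tp_\Gamma(y_e:e\in J_k).
\]
Thus $t\ge\varphi_\B(x)$, and $(x,t)\in E$ by Proposition~\ref{prop:envelope}.

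The projection of the system is convex and closed under increasing $t$. For the converse it therefore suffices to extend $(x,h_{d_\kappa}(x))$ to a solution for every selection $x$ and every position $\kappa$. Put
\begin{equation}\label{eq:padding}
(w_e,s_e):=
\begin{cases}
(0,y_e)&\text{if }e^+<\kappa,\\
(y_e,0)&\text{if }e<\kappa\le e^+,\\
(1,0)&\text{if }e\ge\kappa,
\end{cases}
\end{equation}
and extend the binary vector $w$ by Lemma~\ref{lem:prefix}(b). Then \eqref{eq:core} holds. If $k<\kappa$, every $e\le k$ with $w_e>0$ has $e^+\ge\kappa>k$ and so belongs to $J_k$. Hence
\[
u_{k,\Gamma}+\sum_{e\in J_k}s_e\le\sum_{e\in J_k}(w_e+s_e)=\sum_{e\in J_k}y_e .
\]
If $k\ge\kappa$, all entries of $w$ after position $k$ equal one, so $u_{k,\Gamma}\le\Gamma$. In this case $s_e=0$ on $J_k$, because $e^+>k\ge\kappa$. By \eqref{eq:layers}, the right-hand side of \eqref{eq:row} is at most $h_{d_\kappa}(x)$.
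\end{proof}

The deviations appear as coefficients only in \eqref{eq:row}. Every other coefficient is $0$ or $\pm1$.

\subsection{Arbitrary threshold sets}

Branching on the threshold, filtering, and discarding infeasible thresholds all replace $\B$ by a subset $T$. A cell may then contain many positions, and the rank at which $g_c$ is minimized depends on $x$. The following proof confines that rank to $|C_c|+1$ values, so linearly many rows still suffice.

\begin{theorem}[Restricted thresholds]\label{thm:restricted}
For every nonempty $T\subseteq\B$, the polyhedron $E_T$ has a formulation of size $O(K\log(\Gamma+1))$.
\end{theorem}

\begin{proof}
\emph{Construction.} Let $S_c:=\{e:e<\kappa_{c-1},\ e^+\ge\kappa_c\}$ be the set of options that \emph{span} cell $c$. Let $P_c$ consist of the other options that are current somewhere in $C_c$. Each $e\in P_c$ has $e\in C_c$ or $e^+\in C_c$, so $\sum_c|P_c|\le2K$. With $\ell_{ce}:=\sum\{\delta_k:k\in C_c,\ e\in J_k\}$,
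\[
g_c(z)=A_c\Bigl(\Gamma z+\sum_{e\in S_c}\pos{y_e-z}\Bigr)+\sum_{e\in P_c}\ell_{ce}\pos{y_e-z}.
\]
The options of $P_c$ belong to at most $|C_c|$ groups, each with at most one current option at any position. Therefore
\begin{equation}\label{eq:mass}
\sum_{e\in P_c}\ell_{ce}\le|C_c|A_c .
\end{equation}
Put $r_c:=\max\{0,\Gamma-|C_c|\}$. To \eqref{eq:core}, add variables $t_c$, $z_c\ge0$, and $q_{ce}\ge0$, with the rows
\begin{align}
q_{ce}&\ge y_e-z_c &&(e\in P_c),\nonumber\\
t_c&\ge A_c\Bigl((\Gamma-r)z_c+u_{\kappa_{c-1}-1,\,r}+\sum_{e\in S_c}s_e\Bigr)+\sum_{e\in P_c}\ell_{ce}q_{ce}&&(r_c\le r\le\Gamma),\label{eq:window}\\
t&\ge L_T(x)+\sum_ct_c .\nonumber
\end{align}
There are at most $2K$ rows of type \eqref{eq:window}. Represent each of the two sums in these rows by one variable per cell. Every option spans a consecutive range of cells, so the sums over $S_c$ can be defined by successive differences with $O(K)$ terms in total. The added size is thus $O(K)$.

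\emph{Every solution projects into $E_T$.} Fix $c$. Let $\eta_1\ge\eta_2\ge\cdots$ be the values $y_e$, $e\in S_c$, followed by zeros, and put $\eta_0:=\infty$. As in Theorem~\ref{thm:main}, $u_{\kappa_{c-1}-1,r}+\sum_{e\in S_c}s_e\ge\eta_1+\cdots+\eta_r$. Hence $t_c\ge\hat g(z_c)$, where
\[
\hat g(z):=A_c\Bigl(\Gamma z+\max_{r_c\le r\le\Gamma}\sum_{l=1}^r(\eta_l-z)\Bigr)+\sum_{e\in P_c}\ell_{ce}\pos{y_e-z}.
\]
For $\eta_{\Gamma+1}\le z\le\eta_{r_c}$, the inner maximum equals $\sum_{e\in S_c}\pos{y_e-z}$, so $\hat g=g_c$ on this interval. For $0\le z\le\eta_{\Gamma+1}$, the maximum is attained at $r=\Gamma$, and $\hat g$ is nonincreasing. If $r_c\ge1$ and $z\ge\eta_{r_c}$, it is attained at $r=r_c=\Gamma-|C_c|$. The slope of $\hat g$ is then at least $A_c|C_c|-\sum_{e\in P_c}\ell_{ce}$, which is nonnegative by \eqref{eq:mass}. Thus $\hat g$ attains its minimum over $[0,\infty)$ at a point where it agrees with $g_c$. It follows that $t_c\ge\min_{z\ge0}g_c(z)$ and $t\ge\varphi_T(x)$.

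\emph{Every point of $E_T$ extends to a solution.} Again it suffices to treat a selection $x$ with $t=h_{d_\kappa}(x)$, where $\kappa=\kappa_b$. Use \eqref{eq:padding} and Lemma~\ref{lem:prefix}(b), and put $z_c:=\one[c>b]$ and $q_{ce}:=\pos{y_e-z_c}$.

If $c\le b$, every $e<\kappa_{c-1}$ with $w_e>0$ has $e^+\ge\kappa\ge\kappa_c$ and so spans the cell. Therefore $u_{\kappa_{c-1}-1,r}+\sum_{e\in S_c}s_e\le\sum_{e\in S_c}y_e$, and $t_c:=g_c(0)$ satisfies \eqref{eq:window}. If $c>b$, then $w_e=1$ for all $e\ge\kappa_{c-1}$, so $u_{\kappa_{c-1}-1,r}\le r$. Also $s$ vanishes on $S_c$, and $q_{ce}=0$. Thus $t_c:=A_c\Gamma=g_c(1)$ satisfies \eqref{eq:window}. The last row holds with equality by \eqref{eq:cells}.
\end{proof}

\subsection{Optimality of the size}

\begin{theorem}[Matching lower bound]\label{thm:optimal}
For $n$ binary items with deviations $d_1>\cdots>d_n>0$,
\[
\xc(E)\ge(n-\Gamma)\log_2(\Gamma+1).
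\]
In particular, $\xc(E)=\Theta(n\log(\Gamma+1))$ for every such instance with $\Gamma\le n/2$.
\end{theorem}

\begin{proof}
Here \eqref{eq:phi} reads $\varphi_\B(x)=\sum_{k=1}^n\delta_k\tp_\Gamma(x_1,\ldots,x_k)$ on $[0,1]^n$, with $d_{n+1}=0$. Start with a list containing items $1,\ldots,\Gamma$. At each time $k=\Gamma+1,\ldots,n$, insert item $k$ and delete any one of the $\Gamma+1$ listed items. Let $\rho(e)$ be the time at which $e$ is deleted, or $n+1$ if it remains. The possible choices give $(\Gamma+1)^{n-\Gamma}$ different maps $\rho$.

For one such map, consider the interior point $x_e=\rho(e)/(n+2)$. The list after time $k\ge\Gamma$ is $\{e\le k:\rho(e)>k\}$, and its entries strictly exceed the other entries of that prefix. Near this point, therefore,
\[
\varphi_\B(x)=\sum_e(d_e-d_{\rho(e)})x_e .
\]
The deviations are distinct, so different maps give different linear functions. Hence $E$ has at least $(\Gamma+1)^{n-\Gamma}$ facets. Distinct faces of $E$ have distinct faces as preimages in any formulation, and a polyhedron with $N$ inequalities has at most $2^N$ nonempty faces. This proves the lower bound. The upper bound is Theorem~\ref{thm:main} with $K=2n$.
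\end{proof}

\section{Consequences for robust models}\label{sec:consequences}

\begin{corollary}[The minimax bound as one linear program]\label{cor:minimax}
If $T$ contains a feasible threshold, then
\[
U_T=\max\{v^\top x:\ (x,t)\in E_T,\ t\le a^\top x\}.
\]
Thus $U_T$ is the value of a linear program of size $O(K\log(\Gamma+1))$ whose constraints do not depend on $v$.
\end{corollary}

\begin{proof}
For $\lambda\ge0$, the double maximum in \eqref{eq:U} equals the maximum of $v^\top x+\lambda(a^\top x-t)$ over $E_T$. The displayed program is feasible and bounded, so strong duality for the row $t\le a^\top x$ gives the identity. Theorem~\ref{thm:restricted} gives the size.
\end{proof}

Arbitrary side constraints can be added to this program, and each further robust row can receive its own copy of the formulation. Fixing options defines a face of $E_T$, so the hull property persists under variable branching. For binary items, the separate copies even describe the joint hull of all protection terms.

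\begin{corollary}[Several protection terms]\label{cor:joint}
Let $Y\subseteq\{0,1\}^n$ be defined by $m\ge0$ precedence constraints $x_e\le x_{e'}$. Let $f_1,\ldots,f_N$ be protection terms, where $f_j$ involves $n_j$ items and has budget $1\le\Gamma_j\le n_j$. Then
\[
\conv\{(x,t_1,\ldots,t_N):x\in Y,\ t_j\ge f_j(x)\text{ for all }j\}
\]
has a formulation of size $O(n+m+\sum_jn_j\log(\Gamma_j+1))$.
\end{corollary}

\begin{proof}
Impose $0\le x\le1$, the precedence constraints, and Theorem~\ref{thm:main} for every $j$. This system is valid for the hull. Conversely, the random selection in Proposition~\ref{prop:envelope} is $x^\omega_e=\one[x_e>\omega]$ for every $j$. It lies in $Y$ and has mean $x$, and the mean of $f_j(x^\omega)$ is at most $t_j$ for all $j$ simultaneously.
\end{proof}

Level-set rounding does not preserve a cardinality constraint. That case can be handled by applying the prefix system to objective vectors.

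\begin{proposition}[Robust selection]\label{prop:selection}
For $1\le p\le n$ and $Y=\{x\in\{0,1\}^n:\sum_ex_e=p\}$, the hull $R(Y)$ has a formulation of size $O(n\log(p+1))$.
\end{proposition}

\begin{proof}
If $p\le\Gamma$, then $f$ is linear on $Y$ and the claim is immediate. Otherwise, let $Z$ be the convex hull of the pairs $(\one_S,\one_{S'})$ with $|S|=\Gamma$, $|S'|=p-\Gamma$, and $\max S<\min S'$. Then
$R(Y)=\{(\alpha+\beta,t):(\alpha,\beta)\in Z,\ t\ge d^\top\alpha\}$, so it suffices to formulate $Z$. For $\pi,\pi'\in[0,1]^n$, its support function is
\[
\sigma(\pi,\pi')=\max_{\Gamma\le k\le n-p+\Gamma}\bigl\{\tp_\Gamma(\pi_1,\ldots,\pi_k)+\tp_{p-\Gamma}(\pi'_{k+1},\ldots,\pi'_n)\bigr\}.
\]

A prefix system with $w\ge\pi$ enforces $u_{k,\Gamma}\ge\tp_\Gamma(\pi_1,\ldots,\pi_k)$, and equality can hold for all $k$ at once. For binary $\pi$, raise every entry after the $\Gamma$th one, if there is such a one, and apply Lemma~\ref{lem:prefix}(b). For general $\pi$, average these solutions over the level sets $\one[\pi>\omega]$. A second prefix system, with reversed order and budget $p-\Gamma$, does the same for $\pi'$. Adding one row for each $k$ gives a formulation $\Sigma$, of size $O(n\log(p+1))$, of
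$\{(\pi,\pi',c):\pi,\pi'\in[0,1]^n,\ c\ge\sigma(\pi,\pi')\}$.

On the affine space $\sum_e\alpha_e=\Gamma$, $\sum_e\beta_e=p-\Gamma$, every linear objective can be shifted and positively scaled into $[0,1]^{2n}$. A point of this space therefore lies in $Z$ exactly when the minimum of $c-\pi^\top\alpha-\pi'^\top\beta$ over $\Sigma$ is nonnegative. As in \citet{Martin1991}, this holds exactly when the dual program has a feasible solution of nonnegative value. The vectors $\alpha,\beta$ enter only the right-hand side of the dual. The condition is thus a linear system in $\alpha$, $\beta$, and the dual variables, of size proportional to that of $\Sigma$.
\end{proof}

\section{Where quadratic size is necessary}\label{sec:quadratic}

We first recall the rectangle bound in a form that covers unbounded polyhedra. A \emph{rectangle} is a Cartesian product of two index sets.

\begin{lemma}[Rectangle bound, after Yannakakis]\label{lem:rectangle}
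Let $\xi_\alpha$ be points of a polyhedron $P$, and let $F_\beta$ be affine functions that are nonnegative on $P$. Then $\{(\alpha,\beta):F_\beta(\xi_\alpha)>0\}$ is a union of at most $\xc(P)+1$ rectangles. If each $F_\beta$ vanishes somewhere on $P$, then $\xc(P)$ rectangles suffice.
\end{lemma}

\begin{proof}
Take a formulation with $N=\xc(P)$ inequalities, and let $\sigma_1,\ldots,\sigma_N$ be their slacks. By linear programming duality, $F_\beta=\gamma_{\beta0}+\sum_l\gamma_{\beta l}\sigma_l$ on the solution set, where $\gamma_{\beta l}\ge0$ and $\gamma_{\beta0}=\min_PF_\beta$. Fix a preimage $\hat\xi_\alpha$ of each point and put $\sigma_0:=1$. The required rectangles are $\{\alpha:\sigma_l(\hat\xi_\alpha)>0\}\times\{\beta:\gamma_{\beta l}>0\}$ for $l=0,\ldots,N$. Under the additional hypothesis, rectangle $0$ is empty.
\end{proof}

\subsection{Dual variables and the threshold disjunction}

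The next two lower bounds come from the same pattern of slacks.

\begin{lemma}[Opposite hinges]\label{lem:hinge}
Let $\tau_0<\cdots<\tau_\mu$ and $\nu\ge2$. For $1\le r\le\mu$ and $1\le k\le\nu$, let $\xi_{r,k}\in P$, and let $F_{r,k}$ be affine and nonnegative on $P$. If
\[
F_{r,k}(\xi_{r',k'})=
\begin{cases}
\pos{\tau_{r'}-\tau_{r-1}}&\text{if }k'=k,\\
\pos{\tau_{r-1}-\tau_{r'}}&\text{if }k'\ne k,
\end{cases}
\]
then $\xc(P)\ge\mu\nu$.
\end{lemma}

\begin{proof}
Every diagonal value $F_{r,k}(\xi_{r,k})$ is positive, and $F_{r,k}$ vanishes at $\xi_{r,k'}$ for $k'\ne k$. Take distinct indices $(r,k)$ and $(r',k')$ with $r\le r'$. If $k\ne k'$, then $F_{r,k}(\xi_{r',k'})=0$. If $k=k'$, then $r\le r'-1$ and $F_{r',k}(\xi_{r,k})=0$. No rectangle of positive entries therefore contains two diagonal entries, and Lemma~\ref{lem:rectangle} applies.
\end{proof}

\begin{theorem}[The lifted hull is quadratic]\label{thm:lifted}
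For any $n\ge4$ binary items with distinct deviations, $\xc(H)\ge\lfloor n^2/4\rfloor$.
\end{theorem}

\begin{proof}
Let $\mu=\lfloor n/2\rfloor$, $\nu=n-\mu$, and $\tau_r:=d_{n-r}$ for $0\le r\le\mu$. Items $k=1,\ldots,\nu$ have $d_k\ge\tau_\mu$. Given $(r,k)$, let $i:=n-r+1$, so that $i>\nu$ and $d_i=\tau_{r-1}$. Define
\[
F_{r,k}:=z+p_i+p_k-d_ix_i-(d_k-d_i)x_k .
\]
This function is nonnegative at the points generating $H$. If $x_k=1$, use $z+p_k\ge d_k$ and $p_i\ge0$. If $x_k=0$, use $z+p_i\ge d_ix_i$ and $p_k\ge0$.

Let $\xi_{r',k'}$ select every item except $k'$, with $z=\tau_{r'}$ and $p_e=\pos{d_ex_e-z}$. At this point $x_i=1$. If $k'\ne k$, then $z+p_k=d_k$, so $F_{r,k}=\pos{d_i-z}$. If $k'=k$, then $p_k=0$, so $F_{r,k}=z+\pos{d_i-z}-d_i=\pos{z-d_i}$. Lemma~\ref{lem:hinge} gives $\xc(H)\ge\mu\nu=\lfloor n^2/4\rfloor$.
\end{proof}

Corollary~\ref{cor:minimax} imposes the knapsack row after convexifying over thresholds. Imposing it before convexification gives $P^\vee$, and this change of order has a quadratic cost even with three groups and $\Gamma=1$.

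\begin{theorem}[The threshold disjunction is quadratic]\label{thm:disjunctive}
For all $q\ge2$ and $\Gamma\ge1$, there is a robust MCKP with budget $\Gamma$, with $\Gamma+2$ groups and $4q+\Gamma$ options, such that $\xc(P^\vee)\ge q^2$.
\end{theorem}

\begin{proof}
The first three groups have the following variables and coefficients:
\[
\begin{array}{lll}
\alpha_{kj}\quad(1\le k\le q,\ j\in\{0,1\}): & a=k+qj, & d=2k,\\
\beta_k\quad(1\le k\le q): & a=k, & d=2k,\\
\gamma_l\quad(0\le l\le q): & a=-l, & d=0.
\end{array}
\]
Each of the other $\Gamma-1$ groups has a single option with $a=d=2q$. Then $\B=\{0,2,\ldots,2q\}$. Put $G(x):=q\sum_k\alpha_{k1}-\sum_ll\gamma_l$. Since $k-\pos{2k-\theta}-\theta/2=-|k-\theta/2|$, for $x\in\bar X$ and $\theta\in\B$ we have
\[
a^\top x-h_\theta(x)=G(x)-\sum_k|k-\theta/2|\,(\alpha_{k0}+\alpha_{k1}+\beta_k).
\]
Thus $G\ge0$ is valid for every disjunct. The face $P$ of $P^\vee$ on which $G=0$ is the convex hull of the sets
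\[
Q_k:=\Bigl\{x\in\bar X:\ \alpha_{k0}+\alpha_{k1}=\beta_k=1,\ \ q\alpha_{k1}=\sum_ll\gamma_l\Bigr\}\qquad(1\le k\le q),
\]
where $Q_k$ comes from $\theta=2k$, and $\theta=0$ contributes nothing. For $1\le r,k\le q$, define
\[
F_{r,k}:=\sum_l\pos{r-1-l}\gamma_l+q\alpha_{k1}-(r-1)\beta_k .
\]
On $Q_{k'}$ with $k'\ne k$, this equals $\sum_l\pos{r-1-l}\gamma_l$. On $Q_k$, it equals $\sum_l\pos{l-(r-1)}\gamma_l$. It is therefore nonnegative on $P$. Let $\xi_{r',k'}$ be the point of $Q_{k'}$ with $\gamma_{r'}=1$ and $\alpha_{k'1}=r'/q$. Lemma~\ref{lem:hinge}, with $\tau_r=r$ and $\mu=\nu=q$, gives $\xc(P^\vee)\ge\xc(P)\ge q^2$.
\end{proof}

\subsection{Paths and assignments}

The path polytope of an acyclic graph and the perfect-matching polytope of a bipartite graph have formulations of linear size. A perfect matching satisfies two overlapping systems of exactly-one equations, whereas Theorem~\ref{thm:main} treats one such system.

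\begin{theorem}[Robust paths and assignments are quadratic]\label{thm:paths}
For all $q\ge2$ and $\Gamma\ge1$, there is an acyclic digraph with $7q^2+\Gamma-1$ arcs, and deviations on its arcs, such that the set $Y$ of source--sink paths satisfies $\xc(R(Y))=\Omega(q^4)$ for budget $\Gamma$. The same bound holds for the perfect matchings of a bipartite graph with $O(q^2+\Gamma)$ edges. The implied constants are absolute.
\end{theorem}

\begin{proof}
Prepending a path of $\Gamma-1$ arcs of deviation $q^2$ to the graph below only adds a constant to the protection. We may therefore assume $\Gamma=1$.

\emph{A face indexed by quadruples.} All labels range over $\{0,\ldots,q-1\}$. Besides the source and the sink, there are six layers of $q$ nodes, and $(i,a)$ denotes node $a$ of layer $i$. There are seven classes of $q^2$ arcs:
\[
\begin{array}{c|l|c}
\text{class}&\text{arcs}&\text{deviation}\\\hline
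1&\text{source}\to(1,a),\ \text{one for each label }g&qg+a\\
2&(1,a)\to(2,b)&0\\
3&(2,b)\to(3,b),\ \text{one for each label }g&qg\\
4&(3,b)\to(4,c)&0\\
5&(4,c)\to(5,c),\ \text{one for each label }g&qg\\
6&(5,c)\to(6,a')&0\\
7&(6,a')\to\text{sink},\ \text{one for each label }g&qg+a'
\end{array}
\]
A path uses one arc of each class. The deviations of these arcs, and the labels $g_1,g_3,g_5,g_7$ in the odd classes, are linear functions of its incidence vector.

On $R(Y)$, the variable $t$ is at least the deviation in class 1 and at least the deviation in class 7. Take the face on which both inequalities are tight. It is the convex hull of the points $(x,f(x))$ whose paths attain their largest deviation in both classes. These paths have $a'=a$, $g_7=g_1$, $g_3\le g_1$, and $g_5\le g_1$. The last two inequalities are thus valid on the face. Making them tight gives a face $P$ with exactly one vertex for each quadruple $(a,b,c,g)$. At that vertex, the arcs of classes 1 to 6 record the pairs
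\[
(a,g),\quad(a,b),\quad(b,g),\quad(b,c),\quad(c,g),\quad(c,a).
\]
Hence any sum of functions of two coordinates of the quadruple is the restriction of an affine function to the vertices of $P$.

View a quadruple as a four-element subset $S$ of a ground set $V$ made of four disjoint copies of the labels. For $W\subseteq V$, the function
\[
F_W(S):=(|S\cap W|-1)^2
\]
is such a sum. It therefore defines an affine function that is nonnegative on $P$.

\emph{Every rectangle is small.} Choose $W$ uniformly among the subsets of $V$. The expected number of quadruples disjoint from $W$ is $q^4/16$, and each of them has $F_W(S)=1$. Let $\mathcal S\times\mathcal W$ be a rectangle of positive entries. We bound the part of this expectation that it covers.

A \emph{sunflower} is a family of distinct sets whose pairwise intersections all equal one kernel. A member with the kernel removed is a \emph{petal}. By the theorem of \citet{ErdosRado1960}, every family of more than $24m^4$ four-element sets contains a sunflower with $m+1$ members. For $S\in\mathcal S$, let $m(S)\ge1$ be the largest number of members of a sunflower in $\mathcal S$ that contains $S$. The sets with $m(S)=m$ contain no sunflower with $m+1$ members, so there are at most $24m^4$ of them.

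Fix $S$ and a sunflower attaining $m(S)$, and condition on $W\cap S=\varnothing$. Then $W$ misses the kernel. The other $m(S)-1$ petals are nonempty, pairwise disjoint, and disjoint from $S$. Independently, a petal of size $j\le4$ meets $W$ in exactly one element with probability $j/2^j\ge1/4$. If this happens for some petal, then $F_W$ vanishes at a member of $\mathcal S$, and so $W\notin\mathcal W$. Consequently
\[
\sum_{S\in\mathcal S}\Pr[W\in\mathcal W,\ W\cap S=\varnothing]
\le\frac1{16}\sum_{m\ge1}24m^4\Bigl(\frac34\Bigr)^{m-1}=:\frac{c_0}{16},
\]
where $c_0$ is a finite absolute constant. A cover of the positive entries needs at least $q^4/c_0$ rectangles. Lemma~\ref{lem:rectangle} gives $\xc(R(Y))\ge\xc(P)\ge q^4/c_0-1$.

\emph{Assignments.} Subdivide parallel arcs, giving the new arcs deviation zero. Create a left copy of every node except the sink and a right copy of every node except the source. Each arc becomes an edge, with the same deviation, from the left copy of its tail to the right copy of its head. Join the two copies of every internal node by an edge of deviation zero. Because the digraph is acyclic, perfect matchings correspond one-to-one to source--sink paths, and the protection is preserved. Deleting the added coordinates projects the robust matching hull onto $R(Y)$.
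\end{proof}

\section{Scope and limitations}\label{sec:scope}

The formulations describe the hull of the protection term. After a knapsack row or general side constraints are added, they are exact mixed-integer models, but their relaxations can have an integrality gap. Inequalities written in the dual variables $(p,z)$ do not transfer directly, since those variables are absent. The networks of \citet{AKS1983} have large constants. The networks of \citet{Batcher1968} can be substituted without changing any proof and give size $O(K\log^2(\Gamma+1))$. No computational study is reported, and no claim is made about solver times.

Theorem~\ref{thm:optimal} matches the upper bound when $\Gamma/n$ is bounded away from one, and a logarithmic gap remains for budgets very close to $n$. All lower bounds concern exact linear formulations that serve every objective. They do not bound the running time of algorithms or the size of approximate formulations.

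\section{Conclusion}\label{sec:conclusion}

For binary and exactly-one decisions, the full strength of the protection hull costs only a factor of order $\log(\Gamma+1)$ over the compact Bertsimas--Sim model, and this factor cannot be avoided. The same formulation size covers restricted threshold sets and reproduces the exact minimax group-envelope bound. Quadratic size is necessary once the hull must also carry the dual variables, the knapsack row inside each disjunct, or path or assignment constraints. It remains open how much smaller the formulations can be when a relative error is allowed, and which nominal problems beyond exactly-one choice, precedence constraints, and selection have robust hulls of near-linear size.

\begin{thebibliography}{99}
\footnotesize
\setlength{\bibsep}{0pt}

\bibitem[Ajtai et~al.(1983)]{AKS1983}
Ajtai, M., Koml\'os, J., and Szemer\'edi, E. (1983).
\newblock An $O(n\log n)$ sorting network.
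\newblock \emph{Proceedings of STOC 1983}, 1--9.

\bibitem[Atamt\"urk(2006)]{Atamturk2006}
Atamt\"urk, A. (2006).
\newblock Strong formulations of robust mixed 0--1 programming.
\newblock \emph{Mathematical Programming}, 108, 235--250.

\bibitem[Bach(2019)]{Bach2019}
Bach, F. (2019).
\newblock Submodular functions: from discrete to continuous domains.
\newblock \emph{Mathematical Programming}, 175, 419--459.

\bibitem[Balas(1998)]{Balas1998}
Balas, E. (1998).
\newblock Disjunctive programming: properties of the convex hull of feasible points.
\newblock \emph{Discrete Applied Mathematics}, 89, 3--44.

\bibitem[Batcher(1968)]{Batcher1968}
Batcher, K.~E. (1968).
\newblock Sorting networks and their applications.
\newblock \emph{Proceedings of the AFIPS Spring Joint Computer Conference}, 307--314.

\bibitem[Bertsimas and Sim(2003)]{BertsimasSim2003}
Bertsimas, D. and Sim, M. (2003).
\newblock Robust discrete optimization and network flows.
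\newblock \emph{Mathematical Programming}, 98, 49--71.

\bibitem[Bertsimas and Sim(2004)]{BertsimasSim2004}
Bertsimas, D. and Sim, M. (2004).
\newblock The price of robustness.
\newblock \emph{Operations Research}, 52, 35--53.

\bibitem[B\"using et~al.(2023)]{BusingGersingKoster2023}
B\"using, C., Gersing, T., and Koster, A.~M.~C.~A. (2023).
\newblock A branch and bound algorithm for robust binary optimization with budget uncertainty.
\newblock \emph{Mathematical Programming Computation}, 15, 269--326.

\bibitem[Erd\H{o}s and Rado(1960)]{ErdosRado1960}
Erd\H{o}s, P. and Rado, R. (1960).
\newblock Intersection theorems for systems of sets.
\newblock \emph{Journal of the London Mathematical Society}, 35, 85--90.

\bibitem[Fiorini et~al.(2015)]{Fiorini2015}
Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.~R., and de~Wolf, R. (2015).
\newblock Exponential lower bounds for polytopes in combinatorial optimization.
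\newblock \emph{Journal of the ACM}, 62, article 17.

\bibitem[Friesen et~al.(2015)]{Friesen2015}
Friesen, M., Hamed, A., Lee, T., and Theis, D.~O. (2015).
\newblock Fooling-sets and rank.
\newblock \emph{European Journal of Combinatorics}, 48, 143--153.

\bibitem[Goemans(2015)]{Goemans2015}
Goemans, M.~X. (2015).
\newblock Smallest compact formulation for the permutahedron.
\newblock \emph{Mathematical Programming}, 153, 5--11.

\bibitem[Joung and Park(2021)]{JoungPark2021}
Joung, S. and Park, S. (2021).
\newblock Robust mixed 0--1 programming and submodularity.
\newblock \emph{INFORMS Journal on Optimization}, 3, 183--199.

\bibitem[Joung et~al.(2023)]{JoungOhLee2023}
Joung, S., Oh, S., and Lee, K. (2023).
\newblock Comparative analysis of linear programming relaxations for the robust knapsack problem.
\newblock \emph{Annals of Operations Research}, 323, 65--78.

\bibitem[Kaibel and Pashkovich(2011)]{KaibelPashkovich2011}
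Kaibel, V. and Pashkovich, K. (2011).
\newblock Constructing extended formulations from reflection relations.
\newblock \emph{Proceedings of IPCO 2011}, 287--300.

\bibitem[Lov\'asz(1983)]{Lovasz1983}
Lov\'asz, L. (1983).
\newblock Submodular functions and convexity.
\newblock In \emph{Mathematical Programming: The State of the Art}, 235--257. Springer.

\bibitem[Martin(1991)]{Martin1991}
Martin, R.~K. (1991).
\newblock Using separation algorithms to generate mixed integer model reformulations.
\newblock \emph{Operations Research Letters}, 10, 119--128.

\bibitem[Saha et~al.(2024)]{Saha2024}
Saha, B., Vassilevska Williams, V., Xu, Y., and Ye, C. (2024).
\newblock Fine-grained optimality of partially dynamic shortest paths and more.
\newblock arXiv:2407.09651.

\bibitem[Shao(2026)]{Shao2026}
Shao, Z.~Y.~E. (2026).
\newblock Simultaneous group-envelope bounds for $\Gamma$-robust multiple-choice knapsack problems.
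\newblock arXiv:2608.08861.

\bibitem[Yannakakis(1991)]{Yannakakis1991}
Yannakakis, M. (1991).
\newblock Expressing combinatorial optimization problems by linear programs.
\newblock \emph{Journal of Computer and System Sciences}, 43, 441--466.

\end{thebibliography}
\end{document}
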